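# Constant factor approximation for TSP whose biased edges contain no large clique

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohan, Ramani and Mishra showed that the TSP can be approximated within a constant factor when the edges of a metric that cross a given bipartition are made arbitrarily more expensive. We ask which other sets of edges can be biased in this way. Assuming P ≠ NP, a hereditary class of graphs of biased edges allows a constant factor exactly when it omits some complete graph. For each fixed $k\ge2$, if the biased edges contain no clique on $k+1$ vertices, we give a deterministic polynomial-time $O(\log k)$-approximation. This order is optimal unless P = NP. If the underlying metric also has bounded doubling dimension, as the Euclidean plane does, we give a polynomial-time approximation scheme. The algorithms are given neither the metric, nor the biased edges, nor a partition.

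*Keywords:* TSP, Biased triangle inequality, Approximation algorithms, Doubling metrics

## 1. Introduction

With arbitrary costs, the Traveling Salesman Problem (TSP) has no constant factor approximation unless P = NP [17]. With metric costs it has several. Mohan, Ramani and Mishra [14] introduced an intermediate problem, the `Biased-TSP`. Its vertices are split into two parts, and each edge between the parts has its metric cost multiplied by an unknown factor of at least 1. Their example is a circuit board with two kinds of holes, where changing the tool takes extra time. They obtained the ratio $7/2$.

In this model the biased edges form a bipartite graph, and the algorithms depend on the two parts. We ask whether the parts matter at all: *which graphs of biased edges can be tolerated?* For instance, is it enough that no three vertices are pairwise joined by biased edges? We show that large cliques are the only obstruction.

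### 1.1. Problem definition

Let $G=(V,E)$ be a complete graph on $n\ge3$ vertices with positive rational costs $\hat c$. A *base metric* is a metric $c$ on $V$ with $c\le\hat c$. The edges with $\hat c(e)>c(e)$ are *biased*, and they form the *bias graph*. The instance is *$k$-biased* if it has a base metric whose bias graph contains no clique on $k+1$ vertices. Given only $\hat c$ and $k$, we seek a cheapest Hamiltonian tour.

The 1-biased instances are the metric ones. An instance with $k$ parts, biased only between parts, is $k$-biased. The converse fails even for $k=2$. Take a triangle-free graph of large chromatic number with an isolated vertex, and give its edges cost 3 and its non-edges cost 1. This instance is 2-biased. However, all the edges of cost 3 are biased for every base metric, so it requires arbitrarily many parts.

### 1.2. Related work

Let $\alpha\le3/2$ be an approximation ratio for the metric TSP. Zhao, Duong, Hong and Shin [18] improved the ratio for two parts to $2\alpha+\varepsilon$. Zhao et al. [19] obtained $\alpha k+1$ for a given partition into a fixed number $k$ of parts, answering a question of [14]. Parameterized algorithms for nearly metric instances (see [20]) count the vertices responsible for violations of the triangle inequality. That number is unbounded here.

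Giving cost 1 to the edges of a graph and a huge cost to its non-edges shows that our problem contains Hamiltonicity for graphs of independence number at most $k$. This special case was shown to be polynomial for fixed $k$ only recently, by Jedličková and Kratochvíl [12], and fixed-parameter tractable by Fomin et al. [9].

We borrow several ideas. Paying for a light set of edges in order to reach bounded treewidth follows Klein [13], and limiting crossings before dynamic programming follows Arora [1]. Rerouting through nets and splitting off a smallest dense ball come from Bartal, Gottlieb and Krauthgamer [2]. Our random partition is that of Calinescu, Karloff and Rabani [7], applied locally as in [8, 11].

### 1.3. Our results

For each fixed $k\ge2$ we approximate $k$-biased instances within $O(\log k)$ (Theorem 3), and this order is optimal unless P = NP (Theorem 1). Compared with [19], the ratio drops from linear to logarithmic, and the hypothesis is weakened from a given $k$-coloring to the absence of a clique. Together, these theorems classify the hereditary classes of bias graphs (Theorem 4).

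If the base metric is also doubling, we obtain the ratio $1+\varepsilon$ (Theorem 2). This covers the drilling problem of [14] with any fixed number of tools. To our knowledge, no approximation scheme was known even for two parts in the plane.

The exponents of our running times depend on $k$, and in Theorem 2 also on $\varepsilon$ and the dimension. The constant in Theorem 3 is large, so for a few parts in a general metric it does not improve on [18, 19].

## 2. Notations and preliminaries

Let $d$ be the shortest-path metric of $\hat c$, and call $s=\hat c-d\ge0$ the *surcharge*. An edge is *tight* if its surcharge is 0. Every base metric satisfies $c\le d\le\hat c$, so unbiased edges are tight. Hence, in a $k$-biased instance, **any $k+1$ vertices span a tight edge**.

Functions on edges extend to edge sets by summation. We write $\sigma^*$ for an optimal tour, $\mathrm{OPT}=s(\sigma^*)+d(\sigma^*)$ for its cost, and $D(x,\rho)$ for a closed $d$-ball. The $d$-length of a minimum spanning tree of $Q$ is $\mathrm{mst}(Q)$. Shortcutting shows that $\mathrm{mst}(Q)\le\mathrm{OPT}$ for all $Q\subseteq V$. Throughout,
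$$r=8k^4 .$$

A metric is *$\lambda$-doubling*, for an integer $\lambda\ge2$, if every subset splits into at most $\lambda$ sets of at most half its diameter.

**Observation 1.** *If a $\lambda$-doubling base metric $c$ has no clique on $k+1$ vertices in its bias graph, then $d$ is $k\lambda^2$-doubling.*

**Proof.** A set of $d$-diameter $\ell>0$ splits into $\lambda^2$ sets of $c$-diameter at most $\ell/4$. Within one of them, points at pairwise $d$-distance more than $\ell/4$ are pairwise joined by biased edges. So each is covered by $k$ balls of $d$-radius $\ell/4$. □

The next lemma takes the place of shortcutting.

**Lemma 1.** *Let $(a_1,b_1),\dots,(a_m,b_m)$ be distinct arcs of an oriented tour in a $k$-biased instance, where $m\ge4k^4$. One can obtain a tour by deleting four of these arcs and adding a perfect matching of tight edges on their four tails and another on their four heads.*

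**Proof.** Define graphs $G_a,G_b$ on $\{1,\dots,m\}$ by joining $i,j$ when $a_ia_j$, respectively $b_ib_j$, is tight. Both have independence number at most $k$. By Turán's theorem, any $t$ vertices span at least $t(t-k)/(2k)$ edges in either graph. In particular, the average degree $\bar t$ of $G_a$ is at least $m/k-1$, so $\bar t-k\ge m/(2k)$.

Count the pairs $(x,uv)$ in which $uv$ is an edge of $G_b$ and $x$ is a common $G_a$-neighbor of $u$ and $v$. By convexity, their number is at least
$$m\,\frac{\bar t(\bar t-k)}{2k}\ \ge\ \frac{m^3}{8k^3}\ >\ k\binom m2 .$$
So some edge $uv$ of $G_b$ has more than $k$ common $G_a$-neighbors. Two of these, $x$ and $y$, are adjacent in $G_b$.

Deleting the arcs with indices $u,v,x,y$ leaves four paths, each running from a head to a tail. Some may be single vertices. Add $b_ub_v$ and $b_xb_y$, which pair up the four paths. The two tight matchings $\{a_ua_x,a_va_y\}$ and $\{a_ua_y,a_va_x\}$ pair up the paths in two different ways. At least one of them differs from the pairing by heads, and adding it gives a single cycle. □

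A *network* on a point set $Q$ is a connected graph $H$ whose nodes are the points of $Q$ and possibly further copies of them. The length of an edge is the $d$-distance between its ends. Let $d_H$ be the distance in $H$. For $B\subseteq E(H)$, let $d_{H/B}$ be the distance when the edges of $B$ are given length 0. For a network on $V$, put
$$\mathrm{opt}(H)=\min_\sigma\,\bigl(s(\sigma)+d_H(\sigma)\bigr),$$
where $\sigma$ ranges over the tours of $G$. Note that $\hat c(\sigma)\le s(\sigma)+d_H(\sigma)$.

A *routing* of a tour assigns to each tour edge a walk in $H$ between its ends. The *load* of an edge of $H$ is the number of times these walks traverse it.

**Lemma 2.** *In a $k$-biased instance, every routed tour can be replaced by one with no greater surcharge, no greater load on any edge, and all loads at most $r$. Consequently, for every tour $\sigma$ and every $B\subseteq E(H)$,*
$$\mathrm{opt}(H)\le s(\sigma)+d_{H/B}(\sigma)+r\,d(B).\tag{1}$$

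**Proof.** Among the routed tours with no greater surcharge and no greater loads, take one of least total load, and orient it. Its walks are simple paths. Suppose an edge $xy$ has load more than $r$. Then $4k^4$ arcs $(a_i,b_i)$ traverse it in the same direction, say from $x$ to $y$. Apply Lemma 1 to them. Route a new edge $a_ia_j$ along the two old subpaths ending at $x$, and a new edge $b_ib_j$ along the two old subpaths starting at $y$. The new edges have no surcharge, the load of $xy$ drops by 4, and no other load changes. This contradicts minimality.

For (1), start by routing $\sigma$ along shortest paths for $d_{H/B}$. □

Finally, we remove very small distances. Given $0<\varepsilon\le1$, put $\delta=\varepsilon\,\mathrm{mst}(V)/n$. Let $P\subseteq V$ be a maximal set of *sites* at pairwise distance at least $\delta$. The aspect ratio of $P$ (its largest distance divided by its smallest) is at most $n/\varepsilon$. We extend a network on $P$ to one on $V$ by attaching each other vertex as a leaf to a nearest site. If $d_{H/B}\le\tau d$ on $P$, with $\tau\ge1$, then $d_{H/B}\le\tau(d+4\delta)$ on $V$. Therefore
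$$d_{H/B}(\sigma^*)\le\tau\bigl(d(\sigma^*)+4\varepsilon\,\mathrm{OPT}\bigr).\tag{2}$$
The same implication holds in expectation for a random pair $(H,B)$.

## 3. Hard instances with large cliques

We use the hardness of the TSP with costs one and two in the following form. There are constants $\Delta\ge3$ and $\varepsilon_0>0$ such that, unless P = NP, no polynomial-time algorithm finds, in every $n$-vertex Hamiltonian graph of maximum degree at most $\Delta$, a cyclic order with fewer than $\varepsilon_0n$ non-adjacent consecutive pairs. This follows from [15] and the PCP theorem; see [3] for cubic graphs. We amplify the gap by raising the cost of non-edges, as in [4].

**Theorem 1.** *There is a constant $\kappa>0$ such that, for each sufficiently large fixed $k$, $k$-biased instances cannot be approximated within $\kappa\log k$ in polynomial time unless P = NP.*

**Proof.** Let $F$ be a graph as above, and put $t=\lfloor\log_\Delta k\rfloor\ge2$. Give the edges of $F$ cost 1 and all other pairs cost $t$. Then $\min(\mathrm{dist}_F,t)$ is a base metric. Only pairs at distance less than $t$ in $F$ are biased, so the bias graph has maximum degree less than $\Delta^t\le k$. The optimum is $n$, while a tour using $\varepsilon_0n$ non-edges costs $(1+\varepsilon_0(t-1))n$. □

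## 4. Approximation algorithms for $k$-biased instances

We first show that any network of bounded treewidth yields a tour. We then construct suitable networks, first for doubling metrics and then in general.

### 4.1. Algorithm for a network of bounded treewidth

**Lemma 3.** *Fix $k$ and $t$. Given a $k$-biased instance and a network $H$ on $V$ of treewidth at most $t$, one can find a tour of cost at most $\mathrm{opt}(H)$ in polynomial time.*

**Proof.** Compute a tree decomposition of width at most $t$ [5]. Make it rooted and binary, with a separate leaf bag $\{v\}$ for each $v\in V$. Let $V_\beta$ be the set of vertices whose leaves lie in the subtree of the bag $\beta$.

Form a network $H'$ with one copy of each node for each bag containing it. Join copies of the same node in adjacent bags by an edge of length 0, and realize each edge of $H$ inside one bag. Identify $v\in V$ with the copy in its leaf. Distances on $V$ are unchanged, and at most $t+1$ edges of $H'$ leave the copies in any rooted subtree. Take a tour attaining $\mathrm{opt}(H)$, route it along shortest paths of $H'$, and apply Lemma 2. This gives a tour of cost at most $\mathrm{opt}(H)$ that has at most $r(t+1)$ edges leaving each $V_\beta$.

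Dynamic programming finds the cheapest tour with this property. For $\emptyset\ne V_\beta\ne V$, a state is a set of at most $r(t+1)$ edges of $G$ leaving $V_\beta$, together with a pairing of them. Its value is the least $\hat c$-cost of disjoint paths covering $V_\beta$, one joining the inner ends of each pair. Single vertices count as paths. There are $n^{O(rt)}$ states. We combine states of two siblings when they agree on the edges between them, and add the cost of those edges. A cycle may be closed only when the siblings together cover $V$, and then exactly one must be closed. □

Taking both $H$ and $B$ in (1) to be a minimum spanning tree already gives the ratio $8k^4+1$.

### 4.2. Algorithm when the base metric is doubling

We use the light spanner theorem [6, 10]. For fixed $\lambda$ and $\gamma>0$, there is a constant $\Lambda\ge1$ such that on any $\lambda$-doubling metric $Q$ one can construct, in polynomial time, a graph of total length at most $\Lambda\,\mathrm{mst}(Q)$ that preserves all distances within a factor $1+\gamma$.

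**Lemma 4.** *Fix $\lambda$ and $0<\gamma\le1/3$, and let $(Q,d)$ be $\lambda$-doubling. In time polynomial in its encoding size and its aspect ratio, one can construct a network $H$ on $Q$ and a set $B\subseteq E(H)$ such that the treewidth of $H$ is bounded in terms of $\lambda$ and $\gamma$, and*
$$d(B)\le\gamma\,\mathrm{mst}(Q),\qquad d_{H/B}\le(1+\gamma)^2d\ \text{ on }Q.$$

**Proof.** Scale so that the least distance is 1. Let $N_0=Q$, and let $N_j$ be a maximal subset of $N_{j-1}$ with pairwise distances at least $2^j$. Put $h(u)=\sup\{2^j:u\in N_j\}$ and $M=20/\gamma$. Call an edge $uv$ *legal* if $d(u,v)\le M\min(h(u),h(v))$. Distinct points satisfy $d(u,v)\ge\min(h(u),h(v))$. Hence the endpoints of legal edges longer than $\ell$ are more than $\ell/M$ apart from one another.

Any edge $uv$ can be replaced by a walk of legal edges at most $1+\gamma$ times as long. If $d(u,v)\le M$, the edge is already legal. Otherwise take the largest $j$ with $2^j\le\gamma d(u,v)/8$. Put $u_0=u$, choose $u_i\in N_i$ within $2^i$ of $u_{i-1}$, and do the same for $v$. The walk $u_0,\dots,u_j,v_j,\dots,v_0$ has length at most $d(u,v)+8\cdot2^j$. Its middle edge has length at most $(16/\gamma+4)2^j\le M2^j$, so all its edges are legal.

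Applying this to a light spanner gives a simple graph $F$ on $Q$ with legal edges, stretch at most $(1+\gamma)^2$, and total length at most $2\Lambda\,\mathrm{mst}(Q)$.

Let $T\ge1$ be an integer to be chosen below. For $\rho$ an integer power of 2, call $D(x,\rho)$ *heavy* if the edges of $F$ inside it have total length more than $T\rho$. The next two claims hold for any graph $F$ with legal edges.

*Claim A. There is an integer $C=C(\lambda,\gamma)\ge1$ such that, if no ball of radius $\rho/2$ is heavy, then for each $x$ there is $R\in[\rho,2\rho]$ for which at most $p=CT$ points of $D(x,R)$ have a neighbor outside it.*

Split $D(x,2\rho)$ into $\lambda^4$ sets of diameter at most $\rho/4$. The edges of length at most $\rho/4$ that meet one such set lie in a single ball of radius $\rho/2$. So all such edges meeting $D(x,2\rho)$ have total length at most $\lambda^4T\rho/2$. For uniformly random $R$, at most $\lambda^4T/2$ of them leave $D(x,R)$ in expectation. The endpoints of longer edges are more than $\rho/(4M)$ apart, so boundedly many of them lie in $D(x,2\rho)$. This proves the claim.

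*Claim B. Put $q=(\lambda^3+1)p+1$. If $S$ has diameter at most $4\rho$ and no ball of radius less than $\rho$ is heavy, then $F[S]$ has treewidth at most $p+q$.*

Let $W\subseteq S$ have $q$ points. Let $\rho'$ be the least power of 2 for which some ball $D(x,\rho')$ contains more than $p$ points of $W$. Since $q>\lambda^2p$, we have $\rho'\le\rho$. By minimality and doubling, $D(x,2\rho')$ contains at most $\lambda^3p$ points of $W$, so more than $p$ lie outside it. Claim A therefore gives a set $A$ of at most $p$ points such that each component of $F[S]-A$ misses more than $p$ points of $W$.

The standard recursion [16] now applies. Enlarge the current boundary to a set $W$ of size $q$, and create the bag $W\cup A$. For each component $S'$, recurse on $S'\cup A$ with boundary $(W\cap S')\cup A$, which has fewer than $q$ points. This proves the claim.

*Choice of $T$.* Let $A$ have at most $p$ points and diameter at most $4\rho$. Splitting it into sets of diameter at most $4\eta\rho$ shows that, for $0<\eta<1$,
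$$\mathrm{mst}(A)\le4\rho\bigl(\eta CT+(2/\eta)^{\log_2\lambda}\bigr).$$
Put $\xi=\gamma/(12\Lambda)$. Choose first $\eta$ and then $T$ so that this bound is at most $\xi T\rho$.

*Construction.* We maintain a graph $H$ consisting of an active part $F$, with one node for each point of $Q$, and some retired parts. Initially $H=F$ and $B=\emptyset$. While $F$ has a heavy ball, take one, $D(x,\rho)$, of least radius. Let $S=D(x,R)$ be given by Claim A. Let $A$ be the set of its points with a neighbor outside $S$, and let $J$ be a minimum spanning tree of $A$. Then do the following.

1. Retire the nodes of $S$ together with the edges of $F[S]$, and add $J$ to this retired part.
2. Give $F$ fresh copies of the points of $S$, and move the edges of $F$ leaving $S$ to these copies. Add the legal replacement of $J$ to $F$, merging parallel edges.
3. If $A\ne\emptyset$, join one retired node of $A$ to its fresh copy by an edge of length 0.
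4. Put this edge, $J$, and the legal replacement of $J$ into $B$.

Each node of $A$ is connected to its fresh copy within $B$, so no distance $d_{H/B}$ increases.

A round reduces the length of $F$ by at least $T\rho-2\xi T\rho\ge T\rho/2$, and adds at most $3\xi T\rho$ to $d(B)$. Hence at the end
$$d(B)\le6\xi\cdot2\Lambda\,\mathrm{mst}(Q)=\gamma\,\mathrm{mst}(Q).$$
Heavy balls have radius at least 1, so the number of rounds is polynomial.

By Claim B, each retired part has treewidth at most $2p+q$, because $A$ can be added to every bag. The final $F$ has no heavy ball, so its treewidth is at most $p+q$. The edges from step 3 join these parts in the pattern of a forest. Thus $H$ has treewidth at most $2p+q$. We keep the component that contains the original nodes. □

**Theorem 2.** *Fix $k$, $\lambda$ and $\varepsilon>0$. Instances that are $k$-biased with respect to a $\lambda$-doubling base metric can be approximated within $1+\varepsilon$ in deterministic polynomial time. The base metric need not be given.*

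**Proof.** Assume $\varepsilon\le1$. By Observation 1, we may apply Lemma 4 to the sites, with $\gamma=\varepsilon/r$. By (1) and (2),
$$\mathrm{opt}(H)\le s(\sigma^*)+(1+\gamma)^2\bigl(d(\sigma^*)+4\varepsilon\,\mathrm{OPT}\bigr)+\varepsilon\,\mathrm{OPT}\le(1+10\varepsilon)\,\mathrm{OPT}.$$
Apply Lemma 3 and rescale $\varepsilon$. □

### 4.3. Algorithm for an arbitrary base metric

We place hubs wherever the metric fails to be doubling, and use them to cut it into doubling cells arranged in a tree. The hubs turn out to be cheap enough that we can pay $r$ times for the edges connecting them.

Take the sites $P$ for $\varepsilon=1$, and scale so that their least distance is 2. Put $\rho_i=100^i$ for integers $i$, and put $K=12800\,r$. All constants hidden by $O(\cdot)$ in this subsection are absolute.

#### 4.3.1. Hubs

A site $x$ is *$i$-crowded* if $D(x,\rho_i)$ contains more than $K$ sites at pairwise distance more than $\rho_{i-1}/4$. This can happen only for $1\le i=O(\log n)$, and it can be tested in time $n^{O(K)}$. Let $Z_i$ be a maximal set of $i$-crowded sites at pairwise distance more than $4\rho_i$.

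**Lemma 5.** $\sum_i\rho_i|Z_i|\le\mathrm{mst}(P)/r$.

**Proof.** Embed $P$ isometrically in a normed space. Draw a minimum spanning tree with straight segments, and call the resulting connected set $\Gamma$. Let $\Phi(t)$ be the infimum of the sum of diameters over all finite covers of $\Gamma$ by subsets of diameter at most $t$. Then $\Phi$ is nonincreasing and $0\le\Phi\le\mathrm{mst}(P)$.

Take a cover with diameters at most $\rho_{i-2}$. Fix $z\in Z_i$, and let $y$ range over $K$ of the sites witnessing that $z$ is crowded. As $\Gamma$ is connected, the distance from $y$ takes every value in $[0,\rho_{i-1}/16]$ on $\Gamma$. So the covering sets that come within $\rho_{i-1}/16$ of $y$ have total diameter at least $\rho_{i-1}/16$. No covering set comes that close to two of the witnesses.

These sets therefore have total diameter at least $K\rho_i/1600$, and they all lie within $2\rho_i$ of $z$. Replace them by their union, which has diameter at most $4\rho_i$. This saves at least $K\rho_i/3200$. Different points $z\in Z_i$ involve different sets, so
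$$\Phi(\rho_{i-2})-\Phi(\rho_{i+1})\ge K\rho_i|Z_i|/3200 .$$
The sum of the left sides over $i$ is at most $3\,\mathrm{mst}(P)$. □

Choose $\theta\in[4,5]$ uniformly at random. Our nodes are the sites, *born* at level 0, and a new copy of each $z\in Z_i$, called a *hub* and born at level $i$. A node $w$ *dies* at the first level $i$ after its birth for which $d(w,Z_i)\le\theta\rho_i$. Its *parent* $\pi(w)$ is then a nearest hub born at level $i$.

Let $U_i$ be the set of nodes that die at level $i$, and $U_\infty$ the set of those that never die. Let $X_i$ be the set of nodes born at a level at most $i$ that have not died by the end of level $i$. Thus $U_i\subseteq X_{i-1}$, and $U_\infty=X_i$ for large $i$. Following parents from a site leads to an *ancestor* in $X_i$, within distance $\sum_{j\le i}5\rho_j\le6\rho_i$.

**Lemma 6.** *For $j\le i$ and $x\in X_i$, the set $X_i\cap D(x,\rho_j)$ contains at most $K$ nodes at pairwise distance more than $\rho_{j-1}/4$. Consequently, $U_\infty$ and every subset of $U_i$ of diameter at most $\rho_{i-1}$ are $K$-doubling metrics.*

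**Proof.** A hub in $X_i$ born at level $i'$ is more than $4\rho_{i'}$ from every other node of $X_i$. For two hubs of the same level, this holds by the choice of $Z_{i'}$. Otherwise it holds because the older node survived the birth of the younger. In particular, distinct nodes of $X_i$ are at positive distance.

The first assertion is now trivial if $j\le0$, or if $x$ is a hub born at a level at least $j$. In the remaining case $x$ survived level $j$. Then $d(x,Z_j)>4\rho_j$, so $x$ is not $j$-crowded.

For the second assertion, consider a subset whose diameter lies in $(\rho_{j-1},\rho_j]$. By the first assertion, it is covered by $K$ balls of radius $\rho_{j-1}/4$. □

#### 4.3.2. Connecting the hubs

For the analysis, define a graph $H_1$ on the nodes, with edge lengths $\ell$. Its edges of *level $i$* are of two kinds.

- For finite $i$ and $w\in U_i$, there is a *vertical* edge $w\pi(w)$ of length $5\rho_i$.
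- For distinct $x,y\in U_i$ with $d(x,y)\le\rho_i$, there is a *horizontal* edge $xy$ of length $d(x,y)$. Here $\rho_\infty=\infty$.

**Lemma 7.** *There is a set $B_1\subseteq E(H_1)$, depending on $\theta$, with the following properties.*

(i) *Any two hubs born at level $i$ and within distance $20\rho_i$ are connected by edges of $B_1$ of level greater than $i$.*

(ii) $\mathbb E\,\ell(B_1)=O(\mathrm{mst}(P)/r)$.

(iii) *For sites $a,b$, the expected $\ell$-distance between $a$ and $b$, when $B_1$ is given length 0, is $O(d(a,b))$.*

**Proof.** For a site $o$ and $i\ge0$, put $N(o,i)=X_i\cap D(o,20\rho_i)$. Divide this set into *groups* according to the level of death, which may be $\infty$. Choose a *leader* in each group. Any two nodes of one group are joined by a horizontal edge of level greater than $i$ and length at most $40\rho_i$. Let $g$ be the number of groups.

Let $m$ be the least level above $i$ with $d(o,Z_m)\le6\rho_m$. It does not depend on $\theta$. No node of $N(o,i)$ dies before level $m$, and if there is no such level then $g=1$. If there is a group of level $j$ and also one of higher level, then $\theta\rho_j$ lies within $20\rho_i$ of $d(o,Z_j)$. Hence
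$$\mathbb E[g-1]\le\sum_{j\ge m}40\rho_i/\rho_j\le41\rho_i/\rho_m .\tag{3}$$

We define an edge set $L(o,i)$, which is empty if $g=1$. Otherwise let $z\in Z_m$ be nearest to $o$. For each leader $y$, put $y^+=\pi(y)$ if $y\in U_m$, and $y^+=y$ if not. Then $y^+\in X_m$ and
$$d(y^+,z)\le5\rho_m+20\rho_i+6\rho_m\le20\rho_m,$$
so $y^+\in N(z,m)$. Put into $L(o,i)$ the path from $y$ through $y^+$ to the leader of the group of $y^+$ in $N(z,m)$. This path has length at most $45\rho_m$, and its edges have level at least $m$. Since $g\le2(g-1)$ when $g\ge2$, inequality (3) gives
$$\mathbb E\,\ell(L(o,i))=O(\rho_i).\tag{4}$$

Put $L(z,i)$ into $B_1$ for every $i$ and every $z\in Z_i$. By downward induction on $i$, the leaders of any $N(o,i)$ are connected by edges of $L(o,i)\cup B_1$ of level greater than $i$. Indeed, if $g\ge2$, then $L(o,i)$ joins them to leaders of $N(z,m)$, and $L(z,m)\subseteq B_1$.

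Next, for each $i$, take a spanning forest of the graph joining the hubs born at level $i$ that are within $20\rho_i$ of each other. For each forest edge $zz'$, add to $B_1$ the edges joining $z$ and $z'$ to the leaders of their groups in $N(z,i)$. This gives (i). The expected length of $B_1$ is $O(\sum_i\rho_i|Z_i|)$, so (ii) follows from Lemma 5.

For (iii), let $a\ne b$, and take the least $i$ with $\rho_i\ge d(a,b)$. The ancestors of $a$ and $b$ in $X_i$ belong to $N(a,i)$. Each of $a,b$ reaches its ancestor, and then that ancestor's leader, by a path of length at most $46\rho_i$. The two leaders are connected in $L(a,i)\cup B_1$. Now use (4) and $\rho_i<100\,d(a,b)$. □

#### 4.3.3. The tree of cells

For finite $i$, let $Y_i$ be a maximal subset of $U_i$ with pairwise distances more than $\rho_{i-2}/4$. By Lemma 6, we can greedily color $Y_i$ with $K$ colors so that points within $\rho_{i-1}$ of each other get different colors.

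Independently of $\theta$, choose a uniformly random order of the colors and a uniformly random $\omega\in[1/8,1/4]$. Assign each $x\in U_i$ to the point of $Y_i\cap D(x,\omega\rho_{i-1})$ whose color comes first. The nodes assigned to one point form a *cell*, of diameter at most $\rho_{i-1}/2$. The set $U_\infty$ is one more cell. By Lemma 6, all cells are $K$-doubling.

For fixed $\theta$ and $x,y\in U_i$, we have
$$\Pr[x,y\text{ lie in different cells}]=O(\log K)\,d(x,y)/\rho_{i-1}.\tag{5}$$
To see this, assume $d(x,y)\le\rho_{i-1}/8$, since otherwise there is nothing to prove. The points of $Y_i$ within $\rho_{i-1}/4$ of $\{x,y\}$ have distinct colors. List them by increasing distance from $\{x,y\}$. If $x$ and $y$ are separated, then for some $j$ the ball of the $j$th point contains exactly one of them, and its color precedes those of the first $j-1$ points. This event has probability at most $8d(x,y)/(j\rho_{i-1})$. Summing over $j\le K$ gives (5).

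The network $H_2$ consists of a complete graph on each cell, together with one edge $q\pi(q)$ for each cell other than $U_\infty$. Here $q$ is a chosen node of that cell. These edges arrange the cells in a tree rooted at $U_\infty$. We attach $V\setminus P$ as in Section 2.

**Lemma 8.** $\mathbb E\,\mathrm{opt}(H_2)=O(\log K)\cdot\mathrm{OPT}$.

**Proof.** For $x\in U_i$ with $i$ finite, let $\psi(x)$ be the path in $H_2$ from $x$ through the chosen node $q$ of its cell to $\pi(q)$. Its length is at most $6\rho_i$. For an edge $e$ of $H_1$, define
$$\varphi(e)=\begin{cases}\{e\}&\text{if $e$ is horizontal and lies inside a cell},\\ \psi(x)\cup\psi(y)&\text{if $e=xy$ is horizontal and joins two cells},\\ \psi(x)&\text{if $e=x\pi(x)$ is vertical}.\end{cases}$$
By (5), for fixed $\theta$ we have $\mathbb E\,d(\varphi(e))=O(\log K)\,\ell(e)$. Let $B_2$ be the union of the sets $\varphi(e)$ over $e\in B_1$.

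We show by downward induction on the level $i$ of $e$ that the ends of $e$ are connected in $\varphi(e)\cup B_2$. This is clear in the first case, which includes level $\infty$. In the other two cases, it remains to connect two hubs born at level $i$ that are within $13\rho_i$ of each other. By Lemma 7(i), they are connected by edges of $B_1$ of higher level. By induction, the ends of each such edge are connected in $B_2$.

Parts (ii) and (iii) of Lemma 7 now give
$$\mathbb E\,d(B_2)=O(\log K)\,\mathrm{mst}(P)/r,\qquad \mathbb E\,d_{H_2/B_2}(a,b)=O(\log K)\,d(a,b)$$
for all sites $a,b$. Substitute these bounds into (1) and (2). □

Let $H_3$ be obtained from $H_2$ by replacing the complete graph on each cell $Q$ with the network of Lemma 4, for $\lambda=K$ and $\gamma=1/r$. Since the cells are joined by bridges, the treewidth of $H_3$ is bounded in terms of $k$.

**Lemma 9.** $\mathrm{opt}(H_3)\le3\,\mathrm{opt}(H_2)$.

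**Proof.** We first check that every hub has a cell attached below it. Let $z$ be a hub born at level $i$. The site of which $z$ is a copy has an ancestor $w\in X_{i-1}$ within $6\rho_{i-1}$ of $z$, so $w\in U_i$. The chosen node $q$ of the cell of $w$ satisfies $d(q,z)\le7\rho_{i-1}<2\rho_i$. Hence $\pi(q)=z$. By induction on the level, every hub has a site below it.

It follows that deleting the edges inside a cell $Q$ leaves $|Q|$ components, each containing a site. Let $\sigma$ attain $\mathrm{opt}(H_2)$, and route it along shortest paths. Its walks together form a connected graph containing all the sites, so they contain a connected spanning subgraph of every cell. Therefore $\sum_Q\mathrm{mst}(Q)\le d_{H_2}(\sigma)$.

Let $B$ be the union of the edge sets that Lemma 4 provides for the cells. Then $r\,d(B)\le d_{H_2}(\sigma)$, and $d_{H_3/B}\le2d_{H_2}$ on $V$. Apply (1) to $\sigma$. □

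> **Algorithm 1: Algorithm for a $k$-biased instance.**
>
> **Input:** The costs $\hat c$ and the integer $k$.
> **Output:** A Hamiltonian tour.
>
> 1. Compute $d$, the sites $P$, and the sets $Z_i$.
> 2. For each order of the $K$ colors and each essentially different choice of $(\theta,\omega)$, construct the cells and $H_3$, and apply Lemma 3 to $H_3$.
> 3. Return the cheapest tour found.

**Theorem 3.** *For each fixed $k\ge2$, Algorithm 1 is a deterministic polynomial-time $O(\log k)$-approximation algorithm for $k$-biased instances.*

**Proof.** The construction uses $\theta$ and $\omega$ only through comparisons with the polynomially many numbers $d(x,y)/\rho_i$. There are $K!$ orders of the colors. So step 2 runs through all outcomes of the random construction in polynomial time. By Lemmas 8 and 9, one of them has $\mathrm{opt}(H_3)=O(\log K)\cdot\mathrm{OPT}$, and $\log K=O(\log k)$. Lemma 3 completes the proof. □

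We can now answer the question of Section 1.

**Theorem 4.** *Assume P ≠ NP, and let $\mathcal F$ be a class of graphs closed under taking induced subgraphs. The TSP on instances having a base metric with bias graph in $\mathcal F$ admits a polynomial-time constant factor approximation if and only if $\mathcal F$ omits some complete graph.*

**Proof.** If $\mathcal F$ omits the complete graph on $k+1$ vertices, then all these instances are $k$-biased, and Theorem 3 applies. Suppose instead that $\mathcal F$ contains every complete graph. Any instance has a base metric in which all distances equal half the least edge cost, and its bias graph is complete. The problem is then the general TSP, and [17] applies. □

## 5. Conclusion

Assuming P ≠ NP, the clique number of the bias graph determines how much bias can be tolerated. Clique number $k$ costs a factor of order $\log k$ in general metrics. For fixed $k$, it costs only $1+\varepsilon$ in metrics of bounded doubling dimension. Since every instance is $n$-biased, the running time cannot be polynomial in both $n$ and $k$. We do not know whether it can be made $f(k)\,n^{O(1)}$. It also remains to find the best ratio for triangle-free bias graphs, and to decide whether it differs from that of the metric TSP.
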